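\documentclass[leqno]{scrartcl}
\usepackage{amsmath,amsthm,amssymb,enumerate}
\usepackage[hidelinks]{hyperref}
\newcommand{\R}{\mathbb{R}}
\newcommand{\de}{\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\B}{\mathrm{B}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\err}{\mathsf{e}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\fr}{\hfill$\blacklozenge$}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\begin{document}
\title{A sharp noise threshold for log-concavity along entropic interpolations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subtitle{Marginals with two-sided Hessian bounds}
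\maketitle

\begin{abstract}
Garatti, Nenna, Rota Nodari and Tamanini proved the Benamou--Brenier formula for the Schr\"odinger problem between marginals $e^{-V_0}$, $e^{-V_1}$ with $C^{-1}\le D^2V_i\le C$ by propagating Hessian bounds along the entropic interpolation. We determine the best pointwise Hessian bounds in this class. In every dimension, the interpolation with noise $\eps>0$ is log-concave for all such marginals if and only if $\eps\ge C-C^{-1}$. Below this threshold, for a Baire-generic pair of marginals, it is log-concave at no intermediate time. The same can happen on the real line with two equal marginals, for which the displacement interpolation is constant. The optimal bounds on the Hessian of the log-density are explicit and, for every $C>1$, of order $1/\eps$ as $\eps\to0$. The reason is that, far from the origin, the Hessians of the forward and backward potentials can be prescribed independently at the same point.
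\end{abstract}

\section{Introduction}

The \emph{Schr\"odinger problem} looks for the most probable way in which Brownian particles of variance $\eps$ per unit time can pass from a distribution $\mu_0$ to a distribution $\mu_1$ (see \cite{Leo14}). At time $t$ its solution has a density $\varrho^\eps_t$, the \emph{entropic interpolation}, which is determined by a forward and a backward potential:
\[
\boxed{\eps\log\varrho^\eps_t=\varphi^\eps_t+\psi^\eps_t.}
\]
This curve also minimizes a kinetic action under a Fokker--Planck constraint, with optimal drift $\nabla\psi^\eps_t$. An analytic proof of this Benamou--Brenier formula is given in \cite{GT20} for compactly supported marginals. Garatti, Nenna, Rota Nodari and Tamanini \cite{GNRT26} carry it over to marginals $\mu_i=e^{-V_i}\mathcal L^n$ with
\begin{equation}\label{eq:C}
C^{-1}\le D^2V_i\le C\qquad\text{on }\R^n,\quad i=0,1.
\end{equation}
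Their argument has two ingredients: bounds on $D^2\psi^\eps_t$, and the control of two derivatives of $\varrho^\eps_t$. One is led to ask how much of \eqref{eq:C} is inherited by $\varrho^\eps_t$ itself.

For each potential taken alone the answer is known. The bounds go back to \cite{CP23}, where they are derived from the Brascamp--Lieb and Cram\'er--Rao inequalities and shown to be attained by Gaussians. See also \cite{Con24}, where log-concavity is relaxed, and \cite{CDG23,CCGT24}, where such bounds are applied to Sinkhorn's algorithm. Adding the bounds for the two potentials gives an estimate of order $1/\eps$ for $D^2\log\varrho^\eps_t$, and gives log-concavity only for large $\eps$. This looks very wasteful. For Gaussian marginals the two Hessians cancel up to $O(\eps)$, and the interpolation is Gaussian for every $\eps$ \cite{MGM22}.

The case without noise suggests a much better estimate too, at least on the line, where displacement interpolation preserves log-concavity (see \cite{ZM26} and Proposition \ref{prop:zero}). In higher dimension it does not, by the counterexamples of \cite{SW16} on the convexity of supports. Even there, sharp Poincar\'e and Talagrand inequalities hold along the geodesic between strongly log-concave measures \cite{HZ26,GMW26}.

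We show that, for every $\eps>0$ and in every dimension, the sum of the two known bounds is nevertheless the optimal estimate.

\begin{theorem}[Simplified version of Theorem \ref{thm:main} and Corollary \ref{cor:main}]\label{thm:intro}
Let $n\ge1$ and $C>1$.
\begin{enumerate}[$(a)$]
\item If $\eps\ge C-C^{-1}$, then $\varrho^\eps_t$ is log-concave for all marginals satisfying \eqref{eq:C} and all $t\in[0,1]$.
\item There is a smooth measure $\mu$ satisfying \eqref{eq:C} such that, for $\mu_0=\mu_1=\mu$, the density $\varrho^\eps_t$ fails to be log-concave for all $\eps\in\,]0,C-C^{-1}[$ and all $t\in\,]0,1[$. Moreover, for every $\eps>0$, the infimum and the supremum of the eigenvalues of $-D^2\log\varrho^\eps_{1/2}$ over $\R^n$ are
\[
\frac4\eps\,\frac{\ell-C}{\ell+C}\qquad\text{and}\qquad\frac4\eps\,\frac{C\ell-1}{C\ell+1},\qquad\text{where }\ \ell=\frac\eps2+\sqrt{1+\frac{\eps^2}4}.
\]
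The same conclusions hold for a Baire-generic pair of marginals satisfying \eqref{eq:C}.
\end{enumerate}
\end{theorem}

Part $(a)$ follows at once from the known bounds; the contribution is $(b)$. It shows that the Lipschitz constant of the score $\nabla\log\varrho^\eps_t$ can blow up like $1/\eps$ for fixed marginals, however close $C$ is to $1$. The full theorem allows different bounds on the two marginals, one of which may be Gaussian, and it identifies the closure of the joint range of $(D^2\varphi^\eps_t,D^2\psi^\eps_t)$. The general threshold \eqref{eq:threshold} already appears in \cite[(2.8)]{CDG23}, as a sufficient condition for the exponential convergence of Sinkhorn's algorithm. In that problem the restriction was later removed \cite{CCGT24}. For log-concavity it cannot be.

The difficulty is to make both potentials extremal at the same point, although they solve a coupled nonlocal system. Far from the origin, each of the two Hessians becomes a matrix continued fraction, whose entries are the values of $D^2V_0$ and $D^2V_1$ along a discrete orbit. The two orbits are interlaced, so the entries can be chosen separately on each. Three ideas are borrowed. The contraction of Riccati recursions is classical \cite{Bou93}. Data whose dilations approach every admissible profile were used for the heat equation in \cite{VZ02,CDW03}. Defects placed far in the tails were used in \cite{BP24} to prevent the heat flow from creating log-concavity.

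Two shorter examples complete the picture. At $\eps=0$ and for $n\ge2$, the Hessian of the log-density can be unbounded in both directions near a fixed point. Also, a Hessian bound on the drift potential alone does not control the Laplacian of a Fokker--Planck solution in $L^1$. Hence the last estimate of \cite[Proposition 4.4]{GNRT26}, which is true for the entropic interpolation, does not hold for general drifts.

\paragraph*{Outline of the contents} Section \ref{sec:prel} fixes the notation and recalls the known bounds. Section \ref{sec:choice} explains through two examples which marginals are extremal, and states the results. Section \ref{sec:proofs} contains the technical lemmas and then the proofs.

\section{Preliminaries and setting}\label{sec:prel}

Inequalities between symmetric matrices are meant in the sense of quadratic forms. Scalars are identified with multiples of the identity, and $\|\cdot\|$ is the operator norm.

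\paragraph{The marginals} Throughout the paper we fix $0<\alpha_i\le\beta_i<+\infty$, $i=0,1$, and set
\[
c_i=\frac{\alpha_i+\beta_i}2,\qquad d_i=\frac{\beta_i-\alpha_i}2 .
\]
We denote by $\CC_i$ the set of probability measures $e^{-V}\mathcal L^n$ with $V\in C^2(\R^n)$ and $\alpha_i\le D^2V\le\beta_i$. It carries the topology of $C^2_{\rm loc}$ convergence of $V$. Under these bounds $\int e^{-V}$ depends continuously on $V$, by dominated convergence. Thus $\CC_i$ is a closed subset of a Fr\'echet space, and Baire's theorem applies to it. We always take $\mu_i=e^{-V_i}\mathcal L^n\in\CC_i$.

\paragraph{The Schr\"odinger system} Let $P_s$ be the convolution with the centered Gaussian of covariance $s$. For $\eps>0$ the system
\[
f\,P_\eps g=e^{-V_0},\qquad g\,P_\eps f=e^{-V_1}\qquad\text{a.e.\ in }\R^n
\]
has a nonnegative solution, unique up to $(f,g)\mapsto(cf,g/c)$; see \cite[Section 2 and Proposition 3.5]{GNRT26}. We set
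\[
\varphi^\eps_t=\eps\log P_{\eps t}f,\qquad\psi^\eps_t=\eps\log P_{\eps(1-t)}g,\qquad U^\eps_t=-\log\varrho^\eps_t=-\frac{\varphi^\eps_t+\psi^\eps_t}\eps .
\]
It is convenient to use $u_0=\frac12|\cdot|^2-\eps\log f$, $u_1=\frac12|\cdot|^2-\eps\log g$ and the transform
\[
\Lambda u(x)=\eps\log\Big((2\pi\eps)^{-n/2}\int e^{(x\cdot y-u(y))/\eps}\,\de y\Big).
\]
The system becomes
\begin{equation}\label{eq:system}
u_0=\eps V_0+\Lambda u_1,\qquad u_1=\eps V_1+\Lambda u_0 .
\end{equation}
The functions $\Lambda u_i$ are convex and finite a.e. They are therefore finite everywhere and, being logarithms of Laplace transforms, smooth. After a modification on a null set, $u_i\in C^2(\R^n)$ and \eqref{eq:system} holds everywhere. Expanding the square in the heat kernel gives, for $0<t<1$,
\begin{equation}\label{eq:phit}
\varphi^\eps_t(z)=\Lambda\tilde u\Big(\frac zt\Big)-\frac{|z|^2}{2t}+\text{const},\qquad\tilde u=u_0+\frac{1-t}{2t}|\cdot|^2 .
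\end{equation}
The same formula holds for $\psi^\eps_t$, with $u_1$ and $1-t$ in place of $u_0$ and $t$.

\paragraph{The known Hessian bounds} Let $u\in C^2(\R^n)$ be uniformly convex, and let $\pi_x$ be the probability measure proportional to $e^{(x\cdot y-u(y))/\eps}\de y$. Then $\nabla\Lambda u(x)$ is the mean of $\pi_x$ and $\eps D^2\Lambda u(x)$ is its covariance. The Cram\'er--Rao and Brascamp--Lieb inequalities (see \cite[Lemma 2]{CP23}) read
\begin{equation}\label{eq:cov}
\Big(\int D^2u\,\de\pi_x\Big)^{-1}\le D^2\Lambda u(x)\le\int(D^2u)^{-1}\,\de\pi_x .
\end{equation}
We use the first one only when $D^2u$ is bounded.

For $p,q>0$ let $F_{p,q}(s)=\eps p+(\eps q+s^{-1})^{-1}$. The ratio $F_{p,q}(s)/s$ is strictly decreasing on $]0,+\infty[$ and equals $1$ at
\[
\lambda(p,q)=\frac{\eps p}2+\sqrt{\frac{\eps^2p^2}4+\frac pq}.
\]
Since $\eps p+\lambda(q,p)^{-1}$ is a fixed point of $F_{p,q}$, we have
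\begin{equation}\label{eq:lambda}
\lambda(p,q)=\eps p+\lambda(q,p)^{-1}.
\end{equation}
Finally we put
\[
a_-=\lambda(\alpha_0,\beta_1),\quad a_+=\lambda(\beta_0,\alpha_1),\quad b_-=\lambda(\alpha_1,\beta_0),\quad b_+=\lambda(\beta_1,\alpha_0),\quad h_t(a)=\frac{1-a}{1-t+ta}.
\]
The next lemma is \cite[Theorem 4]{CP23} followed by propagation in time. We recall the proof to fix the constants.

\begin{lemma}\label{lem:known}
For all $(\mu_0,\mu_1)\in\CC_0\times\CC_1$, $\eps>0$ and $t\in\,]0,1[$ the following hold on $\R^n$:
\begin{enumerate}[$(a)$]
\item $a_-\le D^2u_0\le a_+$ and $b_-\le D^2u_1\le b_+$;
\item $h_t(a_+)\le D^2\varphi^\eps_t\le h_t(a_-)$ and $h_{1-t}(b_+)\le D^2\psi^\eps_t\le h_{1-t}(b_-)$;
\item $\kappa^-_t\le D^2U^\eps_t\le\kappa^+_t$, where
\[
\kappa^\pm_t=-\frac{h_t(a_\pm)+h_{1-t}(b_\pm)}\eps=\frac{a_\pm b_\pm-1}{\eps\,(1-t+ta_\pm)(t+(1-t)b_\pm)} .
\]
\end{enumerate}
\end{lemma}

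\begin{proof}
By \eqref{eq:system}, $D^2u_i\ge\eps\alpha_i$. The second inequality in \eqref{eq:cov} then shows that $D^2u_i$ is bounded. Let $m_i$ and $M_i$ be the infimum and the supremum of its eigenvalues. From \eqref{eq:system} and \eqref{eq:cov},
\[
M_0\le\eps\beta_0+m_1^{-1},\qquad m_1\ge\eps\alpha_1+M_0^{-1}.
\]
Hence $M_0\le F_{\beta_0,\alpha_1}(M_0)$ and $m_1\ge F_{\alpha_1,\beta_0}(m_1)$, that is, $M_0\le a_+$ and $m_1\ge b_-$. Exchanging the indices completes $(a)$. For $(b)$, apply \eqref{eq:cov} in \eqref{eq:phit} and use
\begin{equation}\label{eq:ht}
\frac1{t^2}\Big(a+\frac{1-t}t\Big)^{-1}-\frac1t=h_t(a).
\end{equation}
Adding the two estimates gives $(c)$.
\end{proof}

\begin{remark}\label{rem:C}
Under \eqref{eq:C} we have $a_\pm=b_\pm=C^{\pm1}\ell$, where $\ell=\lambda(1,1)$ satisfies $\ell-\ell^{-1}=\eps$. The constants of \cite[Lemmas 4.1 and 4.2]{GNRT26} are $m^\eps=b_+^{-1}-1$ and $M^\eps=b_-^{-1}-1$, and $(b)$ reads
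\[
\frac{m^\eps}{1+tm^\eps}\le D^2\psi^\eps_t\le\frac{M^\eps}{1+tM^\eps}.
\]
The bounds are printed there with $1-t$ in place of $t$. The case $C=1$, in which they are equalities, shows that the time has to be reversed. \fr
\end{remark}

\section{The choice of marginals and the main result}\label{sec:choice}

We first see why Gaussians say little about Lemma \ref{lem:known}$(c)$.

\begin{example}
If $D^2V_0\equiv p$ and $D^2V_1\equiv q$ are scalar, Lemma \ref{lem:known} gives $D^2u_0\equiv a=\lambda(p,q)$ and $D^2u_1\equiv b=\lambda(q,p)$. The choice $(p,q)=(\alpha_0,\beta_1)$ produces $(a_-,b_+)$, and the choice $(\beta_0,\alpha_1)$ produces $(a_+,b_-)$. So each bound in Lemma \ref{lem:known}$(b)$ is attained. However, $ab-1=\eps pb$ by \eqref{eq:lambda}. For small $\eps$ these pairs stay close to the hyperbola $ab=1$, whereas equality in $(c)$ requires the other two corners, $(a_-,b_-)$ and $(a_+,b_+)$. \fr
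\end{example}

To reach those corners, we let the Hessians of the marginals oscillate in resonance with the noise.

\begin{example}\label{ex:res}
Let $n=1$, $0<\eps\le1$, $0<\sigma\le\frac12$ and $\omega=\pi/\log\ell\ge2\pi$. Take $V_0=V_1=V$ with
\[
V'(x)=x\Big(1-\frac\sigma\omega\sin\Big(\frac\omega2\log(1+x^2)\Big)\Big),
\]
so that $|V''-1|\le\frac32\sigma$. Along $R_j=\ell^{2j}$, the functions $R_j^{-2}V(R_j\,\cdot)$ converge in $C^2_{\rm loc}(\R\setminus\{0\})$ to a function $W$ with $W'(x)=x(1-\frac\sigma\omega\sin(\omega\log|x|))$. At the points $x_k=\ell^{-k}$,
\[
\eps W'(x_k)=\eps x_k=x_{k-1}-x_{k+1},\qquad W''(x_k)=1-(-1)^k\sigma .
\]
Proposition \ref{prop:orbit} below therefore applies to both potentials, with $A_0=\lambda(1-\sigma,1+\sigma)$ and $A_1=\lambda(1+\sigma,1-\sigma)$. It gives
\[
\lim_{j\to\infty}(U^\eps_{1/2})''\Big(\frac{1+\ell}2\,\ell^{2j}\Big)=\frac4\eps\,\frac{A_0-1}{A_0+1}.
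\]
This is negative exactly when $\eps<2\sigma/(1-\sigma^2)$. In particular $\sigma=\eps/2$ is enough to destroy log-concavity. \fr
\end{example}

This marginal is tuned to one value of $\eps$. Since only its behaviour along a sequence of scales matters, we can devote different scales to different values of the parameters.

\begin{definition}\textbf{(profiles and universal pairs)}
A pair $(W_0,W_1)$ is a \emph{profile} of $(\mu_0,\mu_1)$ if, along some sequence $R_j\to+\infty$,
\[
R_j^{-2}V_i(R_j\,\cdot)\to W_i\qquad\text{in }C^2_{\rm loc}(\R^n\setminus\{0\}),\quad i=0,1.
\]
Let $\mathcal W_i$ be the set of functions $\frac{c_i}2|\cdot|^2+w$ with $w\in C^\infty_c(\R^n\setminus\{0\})$ and $\|D^2w\|\le d_i$. We call $(\mu_0,\mu_1)\in\CC_0\times\CC_1$ \emph{universal} if every element of $\mathcal W_0\times\mathcal W_1$ is one of its profiles.
\end{definition}

The profiles of a pair are the limit points of a curve in the separable metrizable space $E=C^2_{\rm loc}(\R^n\setminus\{0\})^2$. They therefore form a closed subset of $E$.

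\begin{proposition}\label{prop:univ}
The universal pairs contain a dense $G_\delta$ subset of $\CC_0\times\CC_1$. There is a universal pair with $V_0,V_1\in C^\infty(\R^n)$ whose derivatives of each order $k\ge3$ vanish at infinity.
\end{proposition}

Our main result says that, for such marginals, Lemma \ref{lem:known}$(b)$ is the only constraint on the pair of Hessians. Functions of symmetric matrices are defined by diagonalization.

\begin{theorem}\emph{\textbf{(independence of the two Hessians)}}\label{thm:main}
Let $(\mu_0,\mu_1)$ be universal, $\eps>0$ and $t\in\,]0,1[$. Let $A,B$ be symmetric matrices with $a_-\le A\le a_+$ and $b_-\le B\le b_+$. Then there are points $z_j\in\R^n$ such that
\[
D^2\varphi^\eps_t(z_j+\cdot)\to h_t(A),\qquad D^2\psi^\eps_t(z_j+\cdot)\to h_{1-t}(B)\qquad\text{locally uniformly on }\R^n.
\]
If $\CC_0=\CC_1$, the same holds for the potentials of the pair $(\mu_0,\mu_0)$, provided that $t\ne\frac12$ or $A=B$.
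\end{theorem}

The last restriction is necessary, because equal marginals give $D^2\varphi^\eps_{1/2}=D^2\psi^\eps_{1/2}$. The proof has two parts. In Section \ref{sec:tech} we show that each Hessian at infinity is determined by a profile along one orbit. In Section \ref{sec:mainproof} we build a profile with prescribed Hessians along the two orbits. We first draw the consequences. Set
\begin{equation}\label{eq:threshold}
\eps_*=\frac{\beta_0\beta_1-\alpha_0\alpha_1}{\sqrt{\alpha_0\alpha_1\beta_0\beta_1(\alpha_0+\beta_0)(\alpha_1+\beta_1)}} .
\end{equation}
If both marginals have the bounds $\alpha,\beta$, then $\eps_*=\alpha^{-1}-\beta^{-1}$.

\begin{corollary}\label{cor:main}
Let $\eps>0$ and $t\in\,]0,1[$.
\begin{enumerate}[$(a)$]
\item If $\eps\ge\eps_*$, then $\varrho^\eps_t$ is log-concave for every pair in $\CC_0\times\CC_1$.
\item For a universal pair, the infimum and the supremum of the eigenvalues of $D^2U^\eps_t$ over $\R^n$ are $\kappa^-_t$ and $\kappa^+_t$. If $\eps_*>0$, then as $\eps\to0$ the number $\eps\kappa^-_t$ has a negative limit and $\eps\kappa^+_t$ has a positive limit.
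\item For a universal pair and $\eps<\eps_*$, the density $\varrho^\eps_t$ is not log-concave. In fact $U^\eps_t$ is not the sum of a convex, a Lipschitz and a bounded function. If $n\ge2$, some superlevel set of $\varrho^\eps_t$ is not convex.
\end{enumerate}
If $\CC_0=\CC_1$ and $(\mu_0,\mu_1)$ is universal, then $(b)$ and $(c)$ also hold for $(\mu_0,\mu_0)$.
\end{corollary}

\begin{proof}
The sign of $\kappa^-_t$ is that of $a_-b_--1$. As $\eps$ runs over $[0,+\infty[$, the product $a_-b_-$ increases strictly and continuously from $\sqrt{\alpha_0\alpha_1/(\beta_0\beta_1)}\le1$ to $+\infty$. When it equals $1$, the quadratic equations for $a_-$ and for $b_-=1/a_-$ are
\[
\frac{a_-^2}{\alpha_0}-\frac1{\beta_1}=\eps a_-=\frac1{\alpha_1}-\frac{a_-^2}{\beta_0}.
\]
They give $a_-^2=(\alpha_1^{-1}+\beta_1^{-1})/(\alpha_0^{-1}+\beta_0^{-1})$, and then $\eps=\eps_*$. So $\kappa^-_t\ge0$ if and only if $\eps\ge\eps_*$, and $(a)$ follows from Lemma \ref{lem:known}.

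For $(b)$, apply Theorem \ref{thm:main} with $(A,B)=(a_\pm,b_\pm)$. The limits follow from $a_\pm b_\pm\to(\beta_0\beta_1/(\alpha_0\alpha_1))^{\pm1/2}$.

For $(c)$, the theorem gives for every $r>0$ a ball $\B(z,r)$ on which $D^2U^\eps_t\le\kappa^-_t/2<0$. For a unit vector $\xi$ we get
\[
U^\eps_t(z+r\xi)+U^\eps_t(z-r\xi)-2U^\eps_t(z)\le\tfrac12\kappa^-_tr^2 .
\]
A decomposition as in the statement would bound the left-hand side from below by a fixed multiple of $-(1+r)$, which is impossible for large $r$. If $n\ge2$, choose $\xi\perp\nabla U^\eps_t(z)$. Then $\varrho^\eps_t(z\pm r\xi)>\varrho^\eps_t(z)$.
\end{proof}

Theorem \ref{thm:intro} follows from this corollary, Proposition \ref{prop:univ} and Remark \ref{rem:C}.

\begin{remark}\label{rem:int}
The points that we construct tend to infinity, and we claim no lower bound for integrals against $\varrho^\eps_t$. For fixed $\eps$, the integrals needed in \cite{GNRT26} are finite by Lemma \ref{lem:known}$(c)$. Indeed, $\varrho^\eps_t$ is the law of $(1-t)X_0+tX_1+\sqrt{\eps t(1-t)}Z$, with $X_i\sim\mu_i$ and $Z$ standard Gaussian, so its moments are bounded in $t$. The field $\nabla U^\eps_t$ is Lipschitz uniformly in $t$ and has mean zero under $\varrho^\eps_t$. Hence $|\nabla\varrho^\eps_t|+|\Delta\varrho^\eps_t|\le K(1+|x|^2)\varrho^\eps_t$ with $K$ independent of $t$. \fr
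\end{remark}

The next proposition treats $\eps=0$. Here $\varrho^0_t$ denotes the displacement interpolation. Part $(a)$ is known and is included for comparison.

\begin{proposition}\label{prop:zero}
\begin{enumerate}[$(a)$]
\item If $n=1$, then $\varrho^0_t$ is log-concave for every pair in $\CC_0\times\CC_1$.
\item If $n\ge2$ and $\alpha_0<\beta_0$, there are $\mu_0\in\CC_0$ and a Gaussian $\mu_1\in\CC_1$ with the following property. For every $t\in\,]0,1[$, the eigenvalues of $D^2\log\varrho^0_t$ are unbounded above and below in every punctured neighbourhood of the origin.
\end{enumerate}
\end{proposition}

Thus, under \eqref{eq:C} with $C>1$, the set of noise levels at which log-concavity is always preserved is
\[
\boxed{\{0\}\cup[C-C^{-1},+\infty[\quad\text{if }n=1,\qquad[C-C^{-1},+\infty[\quad\text{if }n\ge2.}
\]

Finally, Remark \ref{rem:int} uses both potentials. In \cite[Proposition 4.4$(c)$]{GNRT26} the bound $\sup_t\int(1+|x|^2)|\Delta\varrho_t|<+\infty$ is stated for Fokker--Planck solutions whose drift potential has bounded Hessian. That hypothesis alone is not enough.

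\begin{proposition}\label{prop:FP}
There are a function $\psi$ and positive probability densities $\varrho_t$, $t\in[0,1]$, on $\R$ such that:
\begin{enumerate}[$(a)$]
\item $\varrho$, $\psi$, $\partial_t\psi$, $\partial_x\psi$, $\partial_x^2\psi$ are continuous on $[0,1]\times\R$, and $\partial_x^2\psi$ is bounded;
\item $\varrho_0$ is the standard Gaussian, and for $t<1$ the function $\varrho$ is a smooth solution of $\partial_t\varrho-\partial_x^2\varrho+\partial_x(\varrho\,\partial_x\psi)=0$;
\item $\int|\partial_x^2\varrho_t|\,\de x\to+\infty$ as $t\uparrow1$.
\end{enumerate}
\end{proposition}

\section{Proofs}\label{sec:proofs}

\subsection{Technical results}\label{sec:tech}

We start with a logarithmic cut-off, which localizes a function with almost no loss in its Hessian bound.

\begin{lemma}\label{lem:cut}
For every $\tau\in\,]0,1[$ there is $\chi\in C^\infty_c(\B(0,1))$, equal to $1$ near $0$, with the following property. If $d\ge0$ and $Q\in C^2(\R^n)$ satisfies $Q(0)=0$, $\nabla Q(0)=0$ and $\|D^2Q\|\le\tau d$, then $\|D^2(\chi(\cdot/r)Q)\|\le d$ for every $r>0$.
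\end{lemma}

\begin{proof}
Let $\vartheta:\R\to[0,1]$ be smooth, equal to $1$ on $]-\infty,-2]$ and to $0$ on $[-1,+\infty[$. For $0<\eta<1$ put $\chi(x)=\vartheta(\eta\log|x|)$. Then $|x||\nabla\chi|+|x|^2\|D^2\chi\|\le K\eta$ with $K$ depending only on $\vartheta$, and this bound is invariant under dilations. Since $|\nabla Q|\le d|x|$ and $|Q|\le d|x|^2/2$, Leibniz's rule gives $\|D^2(\chi(\cdot/r)Q)\|\le(\tau+2K\eta)d$. Take $\eta$ small.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:univ}]
Let $\mathcal D$ be a countable subset of $\mathcal W_0\times\mathcal W_1$ which is dense in it for the topology of $E$. Since profiles form a closed set, a pair is universal as soon as every element of $\mathcal D$ is a profile.

For $W=(\frac{c_i}2|\cdot|^2+w_i)_{i=0,1}\in\mathcal D$ and an integer $m\ge1$, let $O_{W,m}$ be the set of pairs for which $(R^{-2}V_i(R\,\cdot))_{i=0,1}$ is at distance less than $1/m$ from $W$ for some $R>m$. This set is open. To see that it is dense, take any pair and write $V_i=L_i+\frac{c_i}2|\cdot|^2+Q_i$, with $L_i$ affine, $Q_i(0)=0$ and $\nabla Q_i(0)=0$. Consider
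\[
\tilde V_i=L_i+\frac{c_i}2|\cdot|^2+\tau\chi(\cdot/r)Q_i+R^2w_i(\cdot/R)+\text{normalizing constant}.
\]
Choose first $\tau$ close to $1$, then $r$ large, then $R$ large. The two perturbations have disjoint supports, so the new pair is in $\CC_0\times\CC_1$ by Lemma \ref{lem:cut}. It is as close to the given pair as we wish. It lies in $O_{W,m}$, since $R^{-2}\tilde V_i(R\,\cdot)\to\frac{c_i}2|\cdot|^2+w_i$ in $C^2_{\rm loc}(\R^n\setminus\{0\})$ as $R\to\infty$. By Baire's theorem $\bigcap O_{W,m}$ is a dense $G_\delta$, and it consists of universal pairs.

For the smooth example, let $(w_{0,j},w_{1,j})_{j\ge1}$ list the perturbations occurring in $\mathcal D$, each infinitely often. Choose $N_j\ge j$ such that $w_{0,j},w_{1,j}$ are supported in $\{N_j^{-1}<|x|<N_j\}$. Then choose $R_j\ge j(1+\|w_{0,j}\|_{C^j}+\|w_{1,j}\|_{C^j})$ such that the annuli $\{R_j/N_j\le|x|\le R_jN_j\}$ are disjoint and go to infinity. The functions
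\[
V_i=\frac{c_i}2|\cdot|^2+\sum_jR_j^2\,w_{i,j}(\cdot/R_j)+\text{normalizing constant}
\]
have all the required properties.
\end{proof}

Next we localize the inequalities \eqref{eq:cov}. For positive definite matrices let
\[
\delta(M,M')=\min\{s\ge0:\ M\le(1+s)M',\ M'\le(1+s)M\}.
\]
This function is continuous, vanishes only for $M=M'$, and is unchanged when both matrices are inverted. Given a sequence $R_j\to+\infty$, we write
\[
\err(u;y,M)=\sup\Big\{\limsup_{j\to\infty}\delta\big(D^2u(y_j),M\big):\ y_j/R_j\to y\Big\}.
\]

\begin{lemma}\label{lem:local}
Let $u\in C^2(\R^n)$ have bounded Hessian, with $D^2u\ge m>0$. Let $x,y\in\R^n$ be such that $\nabla u(R_jy)/R_j\to x$. Then:
\begin{enumerate}[$(a)$]
\item $\nabla\Lambda u(R_jx)/R_j\to y$;
\item $\err(\Lambda u;x,M^{-1})\le\err(u;y,M)$ for every positive definite $M$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $x_j/R_j\to x$ and $y_j=(\nabla u)^{-1}(x_j)$. Since $m|y_j-R_jy|\le|x_j-\nabla u(R_jy)|=o(R_j)$, we have $y_j/R_j\to y$. An integration by parts gives
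\begin{equation}\label{eq:conc}
m\int|y'-y_j|^2\,\de\pi_{x_j}(y')\le\int(y'-y_j)\cdot(\nabla u(y')-x_j)\,\de\pi_{x_j}(y')=n\eps .
\end{equation}
So the mean of $\pi_{x_j}$ stays at bounded distance from $y_j$, which proves $(a)$.

Let $s>\err(u;y,M)$. By the definition of $\err$, for large $j$ we have $\delta(D^2u,M)\le s$ on $\B(y_j,\sqrt{R_j})$. By \eqref{eq:conc}, the $\pi_{x_j}$-measure of this ball tends to $1$. Since $D^2u$ and its inverse are bounded, \eqref{eq:cov} yields
\[
(1+s)^{-1}M^{-1}-o(1)\le D^2\Lambda u(x_j)\le(1+s)M^{-1}+o(1).
\]
This proves $(b)$.
\end{proof}

We can now compute the Hessians at infinity. In the next statement and its proof, the indices of $u$, $V$, $W$ and $G$ are read modulo $2$.

\begin{proposition}\label{prop:orbit}
Let $(W_0,W_1)$ be a profile of $(\mu_0,\mu_1)\in\CC_0\times\CC_1$ along $R_j$. Let $\eps>0$, $t\in\,]0,1[$ and $i\in\{0,1\}$. Suppose that $(x_k)_{k\ge-1}$ are nonzero points tending to $0$, that $(A_k)_{k\ge0}$ is a $2$-periodic sequence of positive definite matrices, and that for all $k\ge0$
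\begin{align}
x_{k-1}&=\eps\nabla W_{i+k}(x_k)+x_{k+1},\label{eq:orbit}\\
A_k&=\eps D^2W_{i+k}(x_k)+A_{k+1}^{-1}.\label{eq:riccati}
\end{align}
\begin{enumerate}[$(a)$]
\item If $i=0$ and $z_j/R_j\to(1-t)x_0+tx_{-1}$, then $D^2\varphi^\eps_t(z_j)\to h_t(A_0)$.
\item If $i=1$ and $z_j/R_j\to tx_0+(1-t)x_{-1}$, then $D^2\psi^\eps_t(z_j)\to h_{1-t}(A_0)$.
\end{enumerate}
\end{proposition}

\begin{proof}
Exchanging the marginals and replacing $t$ by $1-t$ turns $(b)$ into $(a)$. So let $i=0$, and put $\alpha=\min\{\alpha_0,\alpha_1\}$.

It is enough to show that every subsequence has a further subsequence along which the conclusion holds. By Lemma \ref{lem:known}$(a)$ and the Arzel\`a--Ascoli theorem, we may thus assume that $\nabla u_k(R_j\,\cdot)/R_j\to G_k$ locally uniformly, for $k=0,1$. The maps $G_k$ vanish at $0$. They are Lipschitz and strongly monotone, hence bijective.

Set $\nabla W_k(0)=0$. Then $\nabla W_k$ is the pointwise limit of $\nabla V_k(R_j\,\cdot)/R_j$ on all of $\R^n$, so it is $\alpha$-strongly monotone. Differentiating \eqref{eq:system} and using Lemma \ref{lem:local}$(a)$, we obtain
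\begin{equation}\label{eq:G}
G_k=\eps\nabla W_k+G_{k+1}^{-1}.
\end{equation}

\emph{Step 1: $G_k(x_k)=x_{k-1}$ for all $k\ge0$.} Define $(p_k)_{k\ge-1}$ by $p_0=x_0$ and $G_k(p_k)=p_{k-1}$ for $k\ge0$. By \eqref{eq:G}, this sequence solves \eqref{eq:orbit}. If $(e_k)$ is the difference of two solutions of \eqref{eq:orbit}, monotonicity gives $(e_{k-1}-e_{k+1})\cdot e_k\ge\eps\alpha|e_k|^2$. Summing,
\begin{equation}\label{eq:sum}
\eps\alpha\sum_{k=1}^N|e_k|^2\le e_0\cdot e_1-e_N\cdot e_{N+1}.
\end{equation}
First compare $(p_k)$ with the zero solution. Since $p_N\cdot p_{N+1}=G_{N+1}(p_{N+1})\cdot p_{N+1}\ge0$, we get $\sum|p_k|^2<+\infty$, so $p_k\to0$. Next take $e_k=p_k-x_k$. Now $e_0=0$ and $e_N\to0$, so \eqref{eq:sum} forces $e_k=0$ for all $k\ge0$. Equation \eqref{eq:orbit} at $k=0$ gives $e_{-1}=0$ as well.

\emph{Step 2: $\err(u_0;x_0,A_0)=0$.} Let $s_k=\err(u_k;x_k,A_k)$. This sequence is bounded, by Lemma \ref{lem:known}$(a)$ and periodicity. By Step 1 and Lemma \ref{lem:local}$(b)$,
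\begin{equation}\label{eq:step}
\err(\Lambda u_{k+1};x_k,A_{k+1}^{-1})\le s_{k+1}.
\end{equation}
Put $H=\eps D^2W_k(x_k)\ge\eps\alpha$ and $\theta=(1+\eps^2\alpha^2)^{-1}$. Let $0<M,M'\le(\eps\alpha)^{-1}$. Then $M'\le\theta(H+M')$, so $M\le(1+s)M'$ implies $H+M\le(1+\theta s)(H+M')$. By symmetry,
\begin{equation}\label{eq:contr}
\delta(H+M,H+M')\le\theta\,\delta(M,M').
\end{equation}
Now let $y_j/R_j\to x_k$. Since $x_k\ne0$, \eqref{eq:system} and the definition of a profile give
\[
D^2u_k(y_j)=H+D^2\Lambda u_{k+1}(y_j)+o(1),\qquad\text{while}\qquad A_k=H+A_{k+1}^{-1}.
\]
Both $D^2\Lambda u_{k+1}$ and $A_{k+1}^{-1}$ are at most $(\eps\alpha)^{-1}$, by \eqref{eq:cov} and \eqref{eq:riccati}. So \eqref{eq:step} and \eqref{eq:contr} yield $s_k\le\theta s_{k+1}$. As $\theta<1$ and $(s_k)$ is bounded, $s_0=0$.

\emph{Step 3: conclusion.} Let $z=(1-t)x_0+tx_{-1}$ and let $\tilde u$ be as in \eqref{eq:phit}. By Steps 1 and 2,
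\[
\frac{\nabla\tilde u(R_jx_0)}{R_j}\to x_{-1}+\frac{1-t}tx_0=\frac zt,\qquad\err\Big(\tilde u;x_0,A_0+\frac{1-t}t\Big)=0 .
\]
Lemma \ref{lem:local}$(b)$ gives $D^2\Lambda\tilde u(z_j/t)\to(A_0+\frac{1-t}t)^{-1}$. We conclude by \eqref{eq:phit} and \eqref{eq:ht}.
\end{proof}

\subsection{Proof of the main Theorem}\label{sec:mainproof}

We start from the two orbits of a Gaussian profile. We then change the Hessians of the profile along them while keeping its gradients, so that the orbits do not move.

\begin{proof}[Proof of Theorem \ref{thm:main}]
\emph{The Hessians.} The function $\lambda$ is continuous, increasing in its first variable and decreasing in its second. It therefore maps $[\alpha_0,\beta_0]\times[\alpha_1,\beta_1]$ onto $[a_-,a_+]$. Working in an orthonormal eigenbasis of $A$, we find commuting symmetric matrices $H_0,H_1$ with $\|H_i-c_i\|\le d_i$ and $A=\lambda(H_0,H_1)$. By \eqref{eq:lambda}, the matrix $A'=\lambda(H_1,H_0)$ satisfies
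\begin{equation}\label{eq:AA}
A=\eps H_0+(A')^{-1},\qquad A'=\eps H_1+A^{-1}.
\end{equation}
In the same way $B=\lambda(K_1,K_0)$ with $\|K_i-c_i\|\le d_i$, and $B'=\lambda(K_0,K_1)$ satisfies
\begin{equation}\label{eq:BB}
B=\eps K_1+(B')^{-1},\qquad B'=\eps K_0+B^{-1}.
\end{equation}
By a diagonal argument, the set of pairs $(A,B)$ for which the conclusion holds is closed. We may therefore assume that $\|H_i-c_i\|\le\tau d_i$ and $\|K_i-c_i\|\le\tau d_i$ for some $\tau<1$.

\emph{The orbits.} Let $a=\lambda(c_0,c_1)$ and $b=\lambda(c_1,c_0)$. Then $a-b^{-1}=\eps c_0$, $b-a^{-1}=\eps c_1$ and $ab>1$. Fix $z\ne0$ and define, for $m\ge0$,
\begin{align*}
x_0&=\frac z{1-t+ta},&x_{-1}&=ax_0,&x_{2m}&=\frac{x_0}{(ab)^m},&x_{2m+1}&=\frac{x_{2m}}b,\\
y_0&=\frac z{t+(1-t)b},&y_{-1}&=by_0,&y_{2m}&=\frac{y_0}{(ab)^m},&y_{2m+1}&=\frac{y_{2m}}a.
\end{align*}
With the index of $c$ read modulo $2$, we have for $k\ge0$
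\begin{equation}\label{eq:lin}
x_{k-1}-x_{k+1}=\eps c_kx_k,\qquad y_{k-1}-y_{k+1}=\eps c_{k+1}y_k,
\end{equation}
and $(1-t)x_0+tx_{-1}=z=ty_0+(1-t)y_{-1}$.

The ratio
\[
\nu=\frac{|x_0|}{|y_0|}=\frac{t+(1-t)b}{ta+(1-t)}
\]
lies strictly between $1/a$ and $b$, because $0<t<1$ and $ab>1$. Hence $|x_0|/|y_1|=a\nu$ and $|y_0|/|x_1|=b/\nu$ both lie in $]1,ab[$, and neither is an integer power of $ab$. It follows that the points listed in
\[
Z_0=\{x_{2m},\,y_{2m+1}:m\ge0\}
\]
are pairwise distinct, and so are those listed in $Z_1=\{x_{2m+1},\,y_{2m}:m\ge0\}$.

\emph{The profile.} We can therefore define matrices $M_i(p)$, for $p\in Z_i$, by
\[
M_0(x_{2m})=H_0,\quad M_1(x_{2m+1})=H_1,\quad M_1(y_{2m})=K_1,\quad M_0(y_{2m+1})=K_0 .
\]
Each $Z_i$ is the union of two disjoint geometric sequences with the same ratio. So for small $r\in\,]0,\frac12[$ the balls $\B(p,r|p|)$, $p\in Z_i$, are disjoint. With $\chi$ from Lemma \ref{lem:cut}, set
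\[
W_i(x)=\frac{c_i}2|x|^2+\frac12\sum_{p\in Z_i}\chi\Big(\frac{x-p}{r|p|}\Big)\,(x-p)\cdot\big(M_i(p)-c_i\big)(x-p).
\]
Truncating the sum gives elements of $\mathcal W_i$, which converge to $W_i$ in $C^2_{\rm loc}(\R^n\setminus\{0\})$. Since the pair is universal and its profiles form a closed set, $(W_0,W_1)$ is a profile along some sequence $R_j$. By construction,
\[
\nabla W_i(p)=c_ip,\qquad D^2W_i(p)=M_i(p)\qquad\text{for }p\in Z_i .
\]

By \eqref{eq:lin} and \eqref{eq:AA}, Proposition \ref{prop:orbit}$(a)$ applies to $(x_k)$ and $(A,A',A,\dots)$. By \eqref{eq:lin} and \eqref{eq:BB}, part $(b)$ applies to $(y_k)$ and $(B,B',B,\dots)$. Thus, for every bounded sequence $(\xi_j)$,
\[
D^2\varphi^\eps_t(R_jz+\xi_j)\to h_t(A),\qquad D^2\psi^\eps_t(R_jz+\xi_j)\to h_{1-t}(B).
\]
This is the claim, with $z_j=R_jz$.

\emph{Equal marginals.} If $\CC_0=\CC_1$, then $a=b$, $x_k=a^{-k}x_0$, $y_k=a^{-k}y_0$ and $\nu\in\,]1/a,a[$. Moreover $\nu=1$ only for $t=\frac12$. If $t\ne\frac12$, all the points $x_k,y_k$, $k\ge0$, are distinct. If $t=\frac12$ and $A=B$, the two orbits coincide, and we choose $K_1=H_0$ and $K_0=H_1$. In both cases the prescriptions $M_0$ and $M_1$ are compatible, and the formula above, with the sum over $Z_0\cup Z_1$, defines a single function $W$ which realizes both. By universality, $R_j^{-2}V_0(R_j\,\cdot)\to W$ along some sequence. So $(W,W)$ is a profile of $(\mu_0,\mu_0)$, and we conclude as before.
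\end{proof}

\subsection{Proof of the two complements}

The example at $\eps=0$ adapts the classical one showing that a continuous Laplacian does not force a bounded Hessian.

\begin{proof}[Proof of Proposition \ref{prop:zero}]
$(a)$ Let $q_t$ be the quantile function of $\varrho^0_t$ and $I_t=\varrho^0_t\circ q_t=1/q_t'$. Since $I_t'=(\log\varrho^0_t)'\circ q_t$, the density is log-concave exactly when $I_t$ is concave. As $q_t=(1-t)q_0+tq_1$, the function $I_t$ is a weighted harmonic mean of the positive concave functions $I_0$ and $I_1$. It is therefore concave.

$(b)$ Choose a positive diagonal matrix $S=\operatorname{diag}(s_1,\dots,s_n)$ with $s_1\ne s_2$ and $\alpha_0<c_1s_k^2<\beta_0$ for all $k$. Let
\[
\zeta=\sqrt{s_1}\,x_1+\mathrm i\sqrt{s_2}\,x_2,\qquad P=\operatorname{Re}\zeta^4,\qquad L=\log\log(1/|x|).
\]
Take $\phi\in C^3_c(\R^n)$, smooth away from $0$ and equal to $PL$ near $0$. Then $D^k\phi=L\,D^kP+o(|x|^{4-k})$ as $x\to0$, for $0\le k\le4$.

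For small $\eta>0$ the function $\Phi=\frac12x\cdot Sx+\eta\phi$ is uniformly convex. Put $T_t=(1-t)\,\mathrm{id}+t\nabla\Phi$, $S_t=1-t+tS$ and $J_t=\log\det DT_t\in C^1(\R^n)$. Near $0$ we have $DT_t-S_t=O(|x|^2L)$ and $D^3\phi=O(|x|L)$. Differentiating $J_t$ twice, we get, as $x\to0$ and uniformly for small $\eta$,
\[
D^2J_t=t\eta L\,D^2\tr(S_t^{-1}D^2P)+\eta\,o(1)=12\,t\eta\,m_tL\,D^2\operatorname{Re}\zeta^2+\eta\,o(1),
\]
where
\[
m_t=\frac{s_1}{1-t+ts_1}-\frac{s_2}{1-t+ts_2}.
\]
Since $m_1=0$, we have $J_1\in C^2(\R^n)$ and $\sup\|D^2J_1\|=O(\eta)$.

Let $\mu_1$ be the centered Gaussian with $D^2V_1=c_1$, and define $V_0=V_1\circ\nabla\Phi-J_1$. Then $\mu_0$ is a probability measure and $\nabla\Phi$ is the Brenier map from $\mu_0$ to $\mu_1$. Also $D^2V_0=c_1S^2+O(\eta)$ uniformly, so $\mu_0\in\CC_0$ for small $\eta$.

For $0<t<1$, the map $T_t$ is a $C^2$ diffeomorphism fixing $0$, and $-\log\varrho^0_t=(V_0+J_t)\circ T_t^{-1}$. Hence, as $x\to0$,
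\[
-D^2\log\varrho^0_t(T_t(x))=12\,t\eta\,m_tL(x)\,S_t^{-1}\big(D^2\operatorname{Re}\zeta^2\big)S_t^{-1}+O(1).
\]
Here $m_t\ne0$, $L(x)\to+\infty$, and the constant matrix has eigenvalues of both signs.
\end{proof}

The last example uses the standard lacunary mechanism by which the heat equation fails to gain two derivatives from a bounded source.

\begin{proof}[Proof of Proposition \ref{prop:FP}]
Let $\gamma$ be the standard Gaussian density, and let $\chi\in C^\infty_c(\R)$ equal $1$ on $[0,2\pi]$. Let $\vartheta$ be smooth on $[0,+\infty[$, with $\vartheta(s)=e^s$ for $s\le1$ and $\vartheta(s)=0$ for $s\ge2$. Write $N_k=4^k$ and $\tau_k=N_k^2(1-t)$, and define
\[
H=\eta\chi(x)\sum_{k\ge1}\frac{\vartheta(\tau_k)}{\sqrt k\,N_k^3}\sin(N_kx),\qquad\varrho=\gamma+\partial_xH,\qquad G=\partial_x^2H-\partial_tH .
\]
The sum is locally finite for $t<1$ and vanishes at $t=0$. For small $\eta>0$ each $\varrho_t$ is a positive probability density, and $\varrho$, $\partial_x\varrho$ are continuous on $[0,1]\times\R$. Put $v=(\gamma'+G)/\varrho$ and $\psi(t,x)=\int_0^xv(t,y)\,\de y$. Then $\varrho v=\partial_x\varrho-\partial_tH$, which gives $(b)$.

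To prove $(a)$, compute
\[
G=\eta\chi\sum_k\frac{(\vartheta'-\vartheta)(\tau_k)}{\sqrt k\,N_k}\sin(N_kx)+\eta\sum_k\frac{\vartheta(\tau_k)}{\sqrt k}\Big(\frac{2\chi'\cos(N_kx)}{N_k^2}+\frac{\chi''\sin(N_kx)}{N_k^3}\Big).
\]
The terms of the first sum have disjoint supports in time, because $\vartheta'-\vartheta$ is supported in $[1,2]$. So the series for $G$ and $\partial_xG$ converge uniformly, and $v$, $\partial_xv$ are continuous on $[0,1]\times\R$. As $v=-x$ outside the support of $\chi$, the derivative $\partial_xv$ is bounded.

For $t<1$ we have $\partial_tv=(\partial_tG-v\,\partial_t\varrho)/\varrho$. This is a finite sum of real and imaginary parts of expressions $\Xi(t,x)\sum_kb_k(t)e^{\mathrm iN_kx}$. In each of them $\Xi$ and $\partial_x\Xi$ are continuous and compactly supported on $[0,1]\times\R$, the $b_k$ are continuous, and $\sum_k|b_k|/N_k$ converges uniformly on $[0,1]$. Indeed, the $b_k$ are either uniformly bounded, or of size $O(N_k/\sqrt k)$ with disjoint supports. One integration by parts in $x$ then shows that $\partial_t\psi$ extends continuously to $t=1$.

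Finally, on $[0,2\pi]$,
\[
\partial_x^2\varrho_t-\gamma''=-\eta\sum_k\frac{\vartheta(\tau_k)}{\sqrt k}\cos(N_kx).
\]
The squared $L^2(0,2\pi)$ norm of this function is at least $\pi\eta^2\sum_{\tau_k\le1}1/k$, which diverges as $t\uparrow1$. For trigonometric polynomials with frequencies in $\{4^k\}$, the $L^1$ and $L^2$ norms are equivalent \cite[Chapter V, \S8]{Zyg59}. This proves $(c)$.
\end{proof}

\end{document}
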